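\documentclass[reprint,amsmath,amssymb,pre]{revtex4-1}
\usepackage{amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\d}{{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\ep}{\varepsilon}
\newcommand{\NN}{\mathcal{N}}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}

\begin{document}

\title{Quantised front speeds in a next generation neural field model:
Arbitrarily many coexisting fronts at strong coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In a standard excitatory neural field, two stable homogeneous states are
joined by a single monotone front. We ask how many fronts can coexist once
the field also tracks population synchrony. We study the next generation
neural field of Byrne, Avitabile and Coombes, with one conductance-based
synapse and an exponential kernel. The coupling strength $\kappa$ is large,
the reversal potential $v_{\rm syn}$ exceeds the firing threshold by an amount
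of order $1/\kappa$, and the heterogeneity is of order $\kappa^{-3/2}$. We
determine the limiting bifurcation diagram of the monotone fronts with speed
of order $1/\kappa$ in which the low activity state invades the high one. It
is a zigzag with infinitely many plateaus. On the $N$th plateau the front
carries $N$ volleys of spikes and has speed $2v_{\rm syn}/(\kappa N)$ to
leading order. The plateaus overlap and accumulate at the Maxwell point.
Hence, for every $M$, there is an open set of parameters for which at least
$M$ fronts with different speeds join the same two linearly stable states. In
the same limit, a rate model with identical steady states has no such fronts
away from the Maxwell point. The stability of the fronts is not addressed.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

When neural tissue can rest at two levels of activity, the border between
them generally moves. The speed of this border is one of the few quantities
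that can be compared directly between a tissue level model and an experiment
\cite{Golomb1997,Bressloff2012}. It is therefore useful to know whether the
parameters of the tissue determine it.

For the standard excitatory neural field with a bistable sigmoidal firing rate
they do. Ermentrout and McLeod \cite{Ermentrout1993} proved that the monotone
front and its speed are unique. Next generation models replace the sigmoid by
the exact mean-field dynamics of a population of $\theta$-neurons
\cite{Ott2008,Luke2013,Laing2014,Montbrio2015}. Byrne, Avitabile and Coombes
\cite{Byrne2019} derived a field of this kind with synaptic reversal
potentials, and continued its fronts numerically. They reported an inversion
of the front velocity, and up to six coexisting waves (three up to
reflection). This raises the question of whether the number of coexisting
fronts is bounded and, if it is not, what distinguishes one from another.

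The closest earlier results concern other types of wave. O\c{s}an, Rubin and
Ermentrout \cite{Osan2002} proved that a line of identical $\theta$-neurons
has two travelling waves at strong coupling, and O\c{s}an \emph{et al.}
\cite{Osan2004} studied integrate-and-fire waves with several spikes.
Avitabile, Davis and Wedgwood \cite{Avitabile2023} numerically constructed
coexisting pulses with up to about two hundred spikes in a leaky
integrate-and-fire network, and observed that more spikes give a slower pulse.
For a next generation field with an asymmetric kernel, Laing and Omel'chenko
\cite{Laing2020} found numerically that branches of moving bumps are organised
by an integer twist, and become more convoluted as the heterogeneity is
reduced. Canards are known to act as thresholds, and to add spikes, in forced
next generation mass models \cite{Avitabile2022,Taher2022}. We know of no
previous proof that a next generation field has more than one front between a
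given pair of stable states.

Here we prove that the number of such fronts in the model of \cite{Byrne2019}
is unbounded. We work in a strong coupling limit, with weak heterogeneity and
a reversal potential just above threshold. We consider monotone fronts in
which the high activity state retreats at a speed of order $1/\kappa$. In this
limit the speed is the reciprocal of a spike count, in suitable units.

In \S\ref{sec:model} we recall the model and introduce the scaling. The
homogeneous states and the Maxwell point are treated in \S\ref{sec:steady}. In
\S\ref{sec:fronts} we analyse a reduced problem for the spikes in a front, and
then state and prove the main theorem. Its scope is discussed in
\S\ref{sec:discussion}. Three longer estimates are given in the appendices.

\section{The Model}\label{sec:model}

With a single synaptic conductance $g(x,t)$, $x\in\mathbb{R}$, and Kuramoto
order parameter $z(x,t)$, $|z|<1$, the model of \cite{Byrne2019} is
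\begin{align}
&\partial_t z=-i\frac{(z-1)^2}{2}
 +\frac{(z+1)^2}{2}\,[i\eta_0-\Delta+ivg]-g\frac{z^2-1}{2},\nonumber\\
&(1-\partial_x^2)(1+\tau\partial_t)^2g=\kappa f(z).
\label{eq:model}
\end{align}
Here $f(z)=(1-|z|^2)/(\pi|1+z|^2)$ is the firing rate,
$v\equiv v_{\rm syn}>0$ is the reversal potential, and $\tau$ is the synaptic
time scale. The background drives have a Lorentzian distribution with centre
$\eta_0$ and half width $\Delta$. The second equation says that the
\emph{synaptic drive} $(1+\tau\partial_t)^2g$ is the spatial convolution of
$\kappa f$ with $\e^{-|x|}/2$.

\subsection{Strong coupling limit}

We take $K,D>0$, $0<T<1$, and a small $\ep>0$, and set
\begin{equation}
\kappa=\frac{K}{\ep^2},\quad \eta_0=-v^2(1-\ep^2),\quad
\Delta=Dv^2\ep^3,\quad \tau=\frac{T}{v}.
\label{eq:scaling}
\end{equation}
At fixed $\kappa$ and $v$, the quantity $K=\kappa(1+\eta_0/v^2)$ is a rescaled
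version of the continuation parameter $\eta_0$ of \cite{Byrne2019}. We write
$\delta=D\ep$ and $\sigma=T\ep$. Using the conformal map of Montbri\'o
\emph{et al.} \cite{Montbrio2015}, we define $U$, $Y$ and $H$ by
\begin{gather*}
i\frac{1-z}{1+z}=v(1+\ep U),\qquad g=2v(1+\ep Y),\\
(1+\tau\partial_t)^2g=2v(1+\ep H).
\end{gather*}
Throughout, $U=A+iP$ and $X=A-Y$. The firing rate is $f=\ep vP/\pi$, and
$P>0$.

We seek waves that depend on $s=\ep v(t+x/c)$, where $c>0$ is the speed, and
put
\begin{equation}
\nu=\frac{2v}{\kappa c},\qquad b=\frac{2}{K\nu},\qquad
\mu=\frac{b}{\nu}=\frac{2}{K\nu^2}.
\label{eq:nu}
\end{equation}
Substitution in \eqref{eq:model} gives, without approximation,
\begin{align}
U'&=U^2-2YU+1+i\delta,\label{eq:U}\\
H&=(1+\sigma\partial_s)^2Y,\label{eq:Y}\\
H''&=\ep b^2(1+\ep H)-\mu P/\pi.\label{eq:H}
\end{align}
In particular, $P'=\delta+2XP$. Since $f\,\d t=P\,\d s/\pi$, the integral of
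$P/\pi$ counts spikes per neuron. On orbits that are bounded in the past, $Y$
and $Y'$ are averages of past values of $H$ and $H'$, with the weight
$\sigma^{-2}s\,\e^{-s/\sigma}$ at lag $s$.

By \eqref{eq:U} with $\delta=0$, a neuron with drive $\eta_0$ and constant
conductance fires only in the \emph{firing window} $|Y|<1$. Below the window
it is at rest, and above it the neuron is silenced by shunting.

All estimates below are made along an arbitrary sequence in which $\ep\to0$
and $K,D,T,\nu$ converge to positive limits, with $\lim T<1$. Conclusions for
small $\ep$ therefore hold uniformly on compact sets of these parameters. The
letter $C$ denotes positive constants independent of $\ep$.

\section{Stability of the homogeneous steady states}\label{sec:steady}

At constant $Y$, the equilibrium of \eqref{eq:U} satisfies
$(X+iP)^2=Y^2-1-i\delta$. Thus
\[
P=P_*(Y)\equiv\real\sqrt{1-Y^2+i\delta},\qquad X=-\delta/(2P).
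\]
By \eqref{eq:H}, a homogeneous steady state also has $Y=\Lambda P-1/\ep$,
where $\Lambda=K/(2\pi\ep^2)$. The relation $X^2-P^2=Y^2-1$ becomes
\[
(1+\Lambda^2)P^4-2\Lambda\ep^{-1}P^3+(\ep^{-2}-1)P^2-\delta^2/4=0,
\]
so there are at most three states, by Descartes' rule of signs.

The steady state condition can also be written as
\[
(1+\ep Y)|X|=X_*\equiv KD/(4\pi).
\]
For bounded $Y$ the left hand side tends to $\sqrt{\max(Y^2-1,0)}$. For
$Y=-1/\ep+y$, with $y$ bounded, it tends to $y$. Hence there are exactly three
states for small $\ep$. With $Y_*=(1+X_*^2)^{1/2}$, the middle one is near
$-Y_*$, and the \emph{high} and \emph{low} states are
\[
Y_+=Y_*+o(1),\qquad Y_-=-1/\ep+X_*+o(1).
\]
Their conductances are $2v+O(\ep)$ and $O(\ep)$, respectively.

Perturbations proportional to $\e^{\lambda\ep vt+ikx}$ satisfy the
characteristic equation
\begin{equation}
(1+\sigma\lambda)^2[(\lambda-2X)^2+4P^2]+\chi(\lambda+2Y)=0,
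\label{eq:char}
\end{equation}
where $\chi=2(1+\ep Y)/[\ep(1+k^2)]$. At the low state $\chi=O(1)$,
$P=o(1)$ and $X\sim Y\sim-1/\ep$. For $\real\lambda\ge0$ the first term of
\eqref{eq:char} has modulus at least $(|\lambda|+2|X|)^2/4$, which exceeds
that of the second.

At the high state, write \eqref{eq:char} as $\sum_jp_j\lambda^j=0$. Then
\begin{gather*}
p_4=\sigma^2,\quad p_3=2\sigma+O(\sigma^2),\quad p_2=1+O(\sigma),\\
p_1=\chi+4|X|+O(\sigma),\quad 0<p_0\le Cp_1 .
\end{gather*}
Since $\sigma p_1\le2T+o(1)$, we have
\[
p_1(p_2p_3-p_1p_4)-p_0p_3^2\ge\sigma p_1[2-2T-o(1)]>0,
\]
which is the Routh--Hurwitz condition. For small $\ep$, both the high and the
low state are therefore linearly stable at every wavenumber.

A \emph{monotone retreating front} is an orbit of \eqref{eq:U}--\eqref{eq:H}
that tends to the high state as $s\to-\infty$ and to the low state as
$s\to\infty$, and has $H'<0$ everywhere. Both the synaptic drive and the
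conductance then decrease as the front passes.

For comparison, consider the rate model in which \eqref{eq:U} is replaced by
$P=P_*(Y)$. It has the same steady states. On a monotone front, $1+\ep H$ is
the convolution of a positive function with $\e^{-\ep b|s|}$. Hence
$|H'|\le b(1+\ep H)\le C$ and $Y=H+O(\ep)$. Multiplying \eqref{eq:H} by $H'$
and integrating gives
\[
(1+\ep Y_+)^2-(1+\ep Y_-)^2=\frac{K}{\pi}\int_{Y_-}^{Y_+}P_*(Y)\,\d H .
\]
The integral tends to $\pi/2$, because $P_*\le C\delta/|Y|$ for $|Y|\ge2$.
Thus the rate model can have monotone retreating fronts with speed of order
$1/\kappa$ only if $K\to2$. With $Y=H$, the same identity is the equal area
condition for a standing front of \eqref{eq:model}. We call $K=2$ the
\emph{Maxwell point}.

\section{Retreating fronts}\label{sec:fronts}

\subsection{Volleys}\label{sub:volleys}

We shall show that $Y$ drifts slowly from $Y_+$ to the edge $Y=1$ of the
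firing window, where the population emits a volley of one spike per neuron. By
\eqref{eq:H}, each volley lowers the slope of $Y$ by $\mu$. Taking $r=-Y$ as
the independent variable leads to the following reduced problem for a real
function $U$.

Set $r_1=-1$. Given $r_j$, the $j$th \emph{segment} is the solution of
\begin{equation}
j\mu\,U_r=Q(U,r)\equiv U^2+2rU+1,\qquad U(r_j+)=-\infty .
\label{eq:reduced}
\end{equation}
If it blows up, call the blow-up point $r_{j+1}$ and continue. Let $\NN(\mu)$
be the total number of points $r_j$, that is, of volleys. With
$U=\tan(\theta/2)$, equation \eqref{eq:reduced} reads
$j\mu\,\theta_r=2(1+r\sin\theta)$. The value $\theta=\pi$ is crossed
transversally, so each $r_j$ exists on an open set of $\mu$ and is continuous
there.

\begin{lemma}\label{lem:stair}
There are numbers $\infty=\mu_0>\mu_1>\mu_2>\dots>0$, with
$N(N-1)\mu_N\le8/\pi$, such that $\NN(\mu)=N$ for $\mu_N\le\mu<\mu_{N-1}$. For
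$\mu_N<\mu<\mu_{N-1}$ the last segment has $U<-1$ for all large $r$. For
$\mu=\mu_N$ it has $U\to0$, and $r_N<1$.
\end{lemma}

\begin{proof}
A segment is of one of three types.

(a) It blows up.

(b) $Q$ vanishes somewhere. At such a point $r\ge1$, $U<0$ and
$\d Q/\d r=2U<0$. Hence $Q<0$ from then on, and $U$ decreases without blowing
up. If $U$ stayed above $-1$ then $Q\to-\infty$, so eventually $U<-1$.

(c) Neither happens. Then $U$ increases. It is negative for $r\ge0$, since
otherwise it would blow up, and $Q>0$ then forces $U\to0$. This is a canard.

Types (a) and (b) persist under small changes of $\mu$, and $Q>0$ along
segments of types (a) and (c). For $r>1$ the level $U=-1$ cannot be crossed
upwards. Hence a segment with $r_j\ge1$ is of type (b).

Suppose that the $j$th segment is of type (a) or (c) at $\mu$, and let
$\tilde\mu<\mu$. We claim that it is of type (a) at $\tilde\mu$, and that
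$\tilde r_{j+1}\le r_{j+1}$ if the latter exists. By induction
$\tilde r_j\le r_j$. As $Q>0$, the solution $U$ is a strict subsolution of the
equation for $\tilde U$, so $\tilde U>U$. This settles type (a). For type (c),
\[
j\tilde\mu(\tilde U-U)_r\ge(\tilde U+U+2r)(\tilde U-U).
\]
The difference therefore grows until $\tilde U>0$ at some $r>0$, after which
$\tilde U$ blows up.

It follows that $\{\mu:\NN(\mu)>N\}$ is an interval $(0,\mu_N)$. It is not
empty, since $\theta_r\ge1/(j\mu)$ for $|r|\le1/2$. Also $\mu_1<\infty$, since
the first segment has $U(2)<-1$ for large $\mu$. If $\mu_N<\mu_{N-1}$, the
$N$th segment exists at $\mu_N$ and, by persistence of the other types, is of
type (c). Then $r_N<1$, and $r_{N+1}\to\infty$ as $\mu\uparrow\mu_N$. So the
next segment is of type (b) just below $\mu_N$, and $\mu_{N+1}<\mu_N$.

Finally, $\theta_r\le4/(j\mu)$ on $[-1,1]$. At $\mu=\mu_N$ this gives
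$2\ge r_N-r_1\ge\sum_{j<N}\pi j\mu_N/2$.
\end{proof}

The following refinement is proved in Appendix~\ref{app:thresholds}.

\begin{lemma}\label{lem:asym}
As $N\to\infty$, $N^2\mu_N=1+\gamma/N+o(1/N)$, where
\[
\gamma=\frac1\pi\int_0^\pi
\sqrt{\frac{\vartheta-\sin\vartheta\cos\vartheta}{\pi}}\,\d\vartheta
-\frac12>0 .
\]
\end{lemma}

\subsection{Front speeds}\label{sub:speeds}

The speed law can be anticipated from the synaptic drive at the front. The
half line occupied by the high state contributes $v$, and $N$ volleys moving
at speed $c$ contribute $\kappa Nc/2$. The total must be $2v$, which is the
location of the firing window. This suggests that $\nu=N$.

Put $K_N^+=2/(N^2\mu_N)$ and $K_N^-=2/(N^2\mu_{N-1})$. Let $\Gamma$ be the
curve in the $(K,\nu)$-plane formed, for $N=1,2,\dots$, by the
\begin{align*}
\text{plateaus}\quad&\nu=N,\quad K_N^-\le K\le K_N^+,\\
\text{arcs}\quad&K\nu^2=2/\mu_N,\quad N\le\nu\le N+1 .
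\end{align*}
The $N$th arc runs back from the right end of the $N$th plateau to the left
end of the next, so $\Gamma$ is a zigzag. We call the endpoints of these
pieces \emph{corners}. By Lemma~\ref{lem:stair}, for $K>0$ and
$\mu=2/(K\nu^2)$,
\begin{equation}
(K,\nu)\in\Gamma\iff\NN(\mu)\le\nu\le\NN(\mu-).
\label{eq:Gamma}
\end{equation}

\begin{theorem}
Consider \eqref{eq:model} with the parameters \eqref{eq:scaling}, where
$v,K,D>0$ and $0<T<1$ are fixed.

\textup{(i)} Suppose that monotone retreating fronts with speeds $c_\ep$ exist
along a sequence $\ep\to0$, and that $2v/(\kappa c_\ep)\to\nu\in(0,\infty)$.
Then $(K,\nu)\in\Gamma$.

\textup{(ii)} If $(K,\nu)\in\Gamma$ is not a corner, then for all small $\ep$
there is a monotone retreating front with speed
\[
c=\frac{2v}{\kappa\nu}\,[1+o(1)].
\]
After a translation, its firing measure $f\,\d t$ converges, on bounded
intervals of $s$, to a sum of $\lfloor\nu\rfloor$ distinct unit point masses.

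\textup{(iii)} As $K\uparrow2$, the number of values of $\nu$ to which
\textup{(ii)} applies is $[8+o(1)]/(2-K)$. For every $M$ there is a nonempty
open set of parameters $(\eta_0,\Delta,v,\kappa,\tau)$ for which the model has
exactly three homogeneous steady states, the high and low states are linearly
stable, and they are joined by at least $M$ monotone retreating fronts with
different speeds.
\end{theorem}

The proof occupies the next two subsections. We follow the unstable manifold
of the high state through the firing window, and then shoot in $\nu$.

\subsection{Passage through the firing window}\label{sub:passage}

The key fact is that the population is synchronised as it enters the window,
in the sense that $U$ is almost real. It is proved in
Appendix~\ref{app:departure}.

\begin{lemma}\label{lem:depart}
For small $\ep$, the high state has a one dimensional unstable manifold in
\eqref{eq:U}--\eqref{eq:H}. On exactly one branch $H'<0$ near the equilibrium.
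On this branch $A$ reaches $2$ at a first time, which we take to be $s=0$, and
the state at that time is continuous in $\nu$. For $s\le0$ we have
$-C\sqrt\ep\le H'<0$ and $P\le C\sqrt\ep$. Moreover, $H'(0)\le-\sqrt\ep/C$ and
$H(0)=1+o(1)$.
\end{lemma}

We now follow this branch up to the time $\ell=\ep^{-1/4}$. Let
$n(s)=\pi^{-1}\int_0^sP$, and let $\bar\mu$ be the limit of $\mu$.

\begin{lemma}\label{lem:pass}
On bounded intervals, $P\,\d s/\pi$ converges to a sum of $\NN(\bar\mu)$
distinct unit point masses. On $(-\infty,\ell]$ we have $-C\le H'<0$, and
\begin{equation}
\NN(\bar\mu)-o(1)\le n(\ell)\le\NN(\bar\mu-)+o(1).
\label{eq:count}
\end{equation}
At $s=\ell$,
\begin{gather*}
H'=-\mu n(\ell)+o(1),\qquad \ell/C\le-Y\le C\ell,\\
X=Y+O(1),\qquad P\le C\delta/\ell .
\end{gather*}
\end{lemma}

\begin{proof}
\emph{Bounded times.} Integration of \eqref{eq:H} gives
\begin{equation}
H'(s)=H'(0)+\ep b^2\int_0^s(1+\ep H)-\mu n(s).
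\label{eq:slope}
\end{equation}
From \eqref{eq:U},
\[
[\arg(U+i)]'=P-1+\imag\frac{i\delta-2YU}{U+i},
\]
so $\pi n(s)\le\pi+\int_0^s(2+2|Y|)$. By Gronwall's inequality, $H$, $H'$ and
$Y$ are bounded on bounded intervals, uniformly in $\ep$. Write
$U=-\psi'/\psi$, where
\[
\psi''+2Y\psi'+(1+i\delta)\psi=0,\qquad\psi(0)=1 .
\]
The positive quantity $-\imag(\psi'\bar\psi)\exp(2\int_0^sY)$ is increasing.
Hence $\psi$ has no zeros, and the orbit exists for all $s$.

Along a subsequence, $H$ and $Y$ converge locally uniformly to a common limit
$\bar Y$. As $U(0)\to2$, the function $\psi$ converges in $C^1$ to a
\emph{real} solution $\psi_0$, whose zeros are simple. Away from these zeros
$P\to0$. Near each of them $\real\psi$ vanishes exactly once, so the
increasing function $n=-\pi^{-1}\arg\psi$ gains $1+o(1)$. By \eqref{eq:slope},
$\bar Y'=-j\bar\mu$ after the $j$th zero. Before the first zero $\bar Y=1$ and
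$\psi_0=(1-s)\e^{-s}$. From $s=1$ onwards, the limit is therefore the solution
of \eqref{eq:reduced} with parameter $\bar\mu$. It does not depend on the
subsequence, and the first claim follows.

\emph{Late spikes.} Since $\ep\ell=o(\sqrt\ep)$, Lemma~\ref{lem:depart} and
\eqref{eq:slope} give $H'<-\mu n$ on $[0,\ell]$. Fix $s_1$ after the last
volley, with $\bar Y(s_1)<-2$. If $\bar\mu$ is not one of the $\mu_N$,
Lemma~\ref{lem:stair} allows us also to require $\lim U(s_1)<-1$.

On $[s_1,\ell]$ we have $Y\le-2$. Let $\hat U$ solve \eqref{eq:U} there, with
the same $Y$ and with $\hat U(\ell)=0$. The disc $|\hat U|\le1/2$ is invariant
in backward time, and
\[
\imag\hat U(s)=-\delta\int_s^\ell
\exp\Big[-2\int_s^{s'}(\real\hat U-Y)\Big]\d s' .
\]
Thus $-\delta\le\imag\hat U\le0$ and $\imag\hat U(s_1)\le-\delta/C$. The angle
$\arg(U-\hat U)$ lies in $(0,\pi)$ and has derivative $P+\imag\hat U$. Hence
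\[
\pi[n(\ell)-n(s_1)]\le\pi-\arg(U-\hat U)(s_1)+\delta\ell .
\]
The right hand side is at most $\pi+o(1)$, and is $o(1)$ if $\lim U(s_1)<-1$.
This proves \eqref{eq:count}. By \eqref{eq:slope}, $H'=-\mu n+o(1)$ on
$[0,\ell]$, and so $\ell/C\le-Y\le C\ell$ on $[\ell/4,\ell]$.

\emph{Return to rest.} The function $\Xi=1/(U-\hat U)$ satisfies
$\Xi'=-1-2(\hat U-Y)\Xi$ and $|\Xi(s_1)|\le C/\delta$. Therefore
$|\Xi|\le C/\delta$ on $[s_1,\ell]$. For $\omega=\Xi-1/(2Y)$ we find
\[
\omega'=-2(\hat U-Y)\omega-\hat U/Y+Y'/(2Y^2).
\]
On $[\ell/2,\ell]$ this gives
$|\omega|\le C\delta^{-1}\e^{-\ell^2/C}+C\ell^{-2}$, so that $U=2Y+O(1)$.
Integrating $P'=\delta+2XP$ over the same interval gives
$P(\ell)\le C\delta/\ell$.
\end{proof}

\subsection{Connection to the low state}\label{sub:shooting}

Let $J=[\ell,s_\infty)$ be the maximal interval on which $H'<0$ and
$1+\ep H>0$. On $J$ the function $Y$ decreases, so $Y\le-\ell/C$. As long as
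$X\le Y/2$, the equation for $P$ keeps $P\le C\delta/\ell$. By \eqref{eq:H},
\[
[H'^2-b^2(1+\ep H)^2]'=-2\mu PH'/\pi .
\]
As $H$ changes by at most $1/\ep$, the bracket changes by $O(1/\ell)$. Using
$b=\mu\nu$ and Lemma~\ref{lem:pass}, we obtain
\begin{equation}
H'^2=b^2(1+\ep H)^2+\mu^2[n(\ell)^2-\nu^2]+o(1).
\label{eq:energy}
\end{equation}
In particular $H'$ and $Y'$ are bounded. At a first point with $X=Y/2$ we
would have
\[
(X-Y/2)'=1-\tfrac34Y^2-P^2-\tfrac32Y'<0,
\]
which is impossible. So $X<Y/2$, $P\le C\delta/\ell$ and \eqref{eq:energy}
hold uniformly on $J$. There are three cases.

\emph{Overshoot:} $s_\infty<\infty$ and $1+\ep H(s_\infty)=0$. Then
$H''(s_\infty)<0$ by \eqref{eq:H}, and so $H'(s_\infty)<0$.

\emph{Turning:} $s_\infty<\infty$, $1+\ep H(s_\infty)>0$ and $H'(s_\infty)=0$.
We show in Appendix~\ref{app:transverse} that $H''(s_\infty)\ne0$.

\emph{Front:} $s_\infty=\infty$. Then $H$ and $Y$ decrease to a limit
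$Y_\infty\le-\ell/C$. Let $U_\infty$ be the equilibrium of \eqref{eq:U} at
$Y_\infty$ in the upper half plane. We have
\[
(U-U_\infty)'=(U+U_\infty-2Y)(U-U_\infty)-2(Y-Y_\infty)U_\infty ,
\]
where $\real(U+U_\infty-2Y)\le X\le-1$. Hence $U\to U_\infty$. It follows that
$H''$ converges, necessarily to zero, and that $H',Y'\to0$. The limit is a
homogeneous steady state, and can only be the low one. The orbit is thus a
monotone retreating front.

In the first two cases the exit from $J$ is transversal. Each of them
therefore occurs on an open set of $\nu$.

\begin{proof}[Proof of the Theorem]
(i) A monotone retreating front is the branch of Lemma~\ref{lem:depart}, and
has $s_\infty=\infty$. Letting $s\to\infty$ in \eqref{eq:energy} gives
$n(\ell)\to\nu$. Now use \eqref{eq:count} and \eqref{eq:Gamma}.

(ii) Take $\nu'=\nu\pm d$, with $d>0$ small. At these two values $\mu$ is not
one of the $\mu_N$, and $\NN(\mu)-\nu'$ has opposite signs. Indeed, on the
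$N$th plateau $\NN=N$ at both values. On the $N$th arc, $\NN=N$ at $\nu-d$ and
$\NN=N+1$ at $\nu+d$.

Let $\ep$ be small. Where $\NN(\mu)>\nu'$, \eqref{eq:count} and
\eqref{eq:energy} keep $H'$ away from zero, so the orbit overshoots. Where
$\NN(\mu)<\nu'$, they keep $1+\ep H\ge1/C$. This excludes both overshoot and
convergence to the low state, so the orbit turns. Two disjoint nonempty open
sets cannot cover $[\nu-d,\nu+d]$, so some value in this interval gives a
front. Letting $d\to0$ slowly with $\ep$ gives the speed, and
Lemma~\ref{lem:pass} gives the firing measure.

(iii) By Lemma~\ref{lem:asym},
\begin{equation}
K_N^+=2-\frac{2\gamma+o(1)}{N},\qquad
K_N^-=2-\frac{4+2\gamma+o(1)}{N}.
\label{eq:windows}
\end{equation}
As $K\uparrow2$, each of the conditions $K_N^-<K<K_N^+$ and
$K_{N+1}^-<K<K_N^+$ therefore holds for $[4+o(1)]/(2-K)$ values of $N$.

Given $M$, choose $K$ with at least $M$ such points of $\Gamma$, and surround
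them by disjoint intervals of $\nu$. The argument for (ii) and the results of
\S\ref{sec:steady} hold for all small $\ep$, uniformly on a neighbourhood of
$(K,D,T)$, and do not involve $v$. The map \eqref{eq:scaling} from
$(\ep,v,K,D,T)$ to $(\eta_0,\Delta,v,\kappa,\tau)$ is a diffeomorphism onto an
open set, which completes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that a next generation neural field with one population, one
type of synapse and a positive symmetric kernel can have any prescribed number
of fronts, or more, between the same two stable states. In the limit
\eqref{eq:scaling}, $2v_{\rm syn}/(\kappa c)$ is the number of spikes per
neuron released as the conductance falls through the firing window. On a
plateau this number is an integer, and the speed is independent of $\eta_0$,
$\Delta$ and $\tau$ to leading order. On an arc the population follows a
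canard after its last full volley, and a further $\nu-\lfloor\nu\rfloor$
spikes per neuron are fired late.

Both distinguishing features of the model of \cite{Byrne2019} enter the proof.
The reversal potential closes the firing window from above, so that a front
contains finitely many volleys. Dynamic synchrony makes these volleys
discrete. The rate model of \S\ref{sec:steady} retains the first feature but
not the second, and its fronts of this kind are confined to $K=2$ in the
limit. In contrast, \eqref{eq:windows} shows that the $N$th plateau has width
about $4/N$.

The theorem has several limitations. It gives no explicit bound on $\ep$, so
it does not cover the value $\kappa=5$ used in \cite{Byrne2019}. The high
state in our regime is close to depolarisation block, and its firing is
carried by the most excitable neurons. We have identified the limiting set of
speeds, but have not shown that the fronts form one connected branch for
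$\ep>0$, or that there is only one front near each point of $\Gamma$.
Advancing and non-monotone fronts have not been considered.

The main open question is the stability of the fronts. If several plateaus
carry stable fronts, a slow sweep of the background drive should produce
hysteretic jumps between speeds in the ratios $1:\frac12:\frac13:\cdots$.
Continuation in $\kappa$ would be a natural way to find where the first folds
appear.

\appendix

\section{Threshold asymptotics}\label{app:thresholds}

We prove Lemma~\ref{lem:asym}. Let $\mu=\mu_N$ and $\beta_j=j\mu$. By
Lemma~\ref{lem:stair}, $\beta_N=O(1/N)$ and all $r_j$ lie in $[-1,1)$. On the
$j$th segment, with $\beta=\beta_j$, the substitution
$U+r=-\beta\varphi_r/\varphi$ gives
\begin{equation}
\beta^2\varphi_{rr}+(1+\beta-r^2)\varphi=0 .
\label{eq:weber}
\end{equation}
For $j<N$, the points $r_j$ and $r_{j+1}$ are consecutive zeros of $\varphi$.
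Put $\Omega_\beta=(1+\beta-r^2)^{1/2}$ and $R_\beta=(1+\beta)^{1/2}$. In this
appendix only, set $r_{N+1}=R_{\beta_N}$, and define
\[
\alpha_j=\frac{1}{\beta_j}\int_{r_j}^{r_{j+1}}\Omega_{\beta_j}\,\d r,
\qquad 1\le j\le N .
\]

\emph{Interior segments.} Let $j<N$. Sturm comparison gives
$r_{j+1}-r_j\ge\pi\beta_j/\max\Omega_{\beta_j}$, where the maximum is over
$[r_j,r_{j+1}]$. As $\Omega_\beta$ is concave, $\alpha_j\ge\pi/2$.

The Liouville transformation $\zeta=\beta^{-1}\int\Omega_\beta\,\d r$,
$y=\Omega_\beta^{1/2}\varphi$ \cite{Olver1974} turns \eqref{eq:weber} into
$y_{\zeta\zeta}+(1+\Psi)y=0$, with
\[
0<\Psi=\frac{\beta^2(3r^2+2+2\beta)}{4\Omega_\beta^6}\le\frac{C}{d^2}.
\]
Here $d=\beta^{-1}\int_{|r|}^{R_\beta}\Omega_\beta\le\Omega_\beta^3/\beta$ is
the distance in $\zeta$ to the nearer turning point.

Since $\Omega_\beta$ increases with $\beta$, the distance from the $j$th
segment to the left turning point is at least
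$\sum_{i<j}(i/j)\alpha_i\ge\pi(j-1)/4$. Since
$\int_{-1}^1(\Omega_{\beta_N}-\Omega_{\beta_j})\le\pi(\beta_N-\beta_j)/2$, the
distance to the right turning point is at least
\[
\frac{\pi}{2j}\Big[\sum_{j<i<N}i-(N-j)\Big]\ge\frac\pi2(N-j-2).
\]
A second Sturm comparison now gives
\begin{equation}
0<\pi-\alpha_j\le C[j^{-2}+(N-j)^{-2}].
\label{eq:defect}
\end{equation}

\emph{The last segments.} Fix $m$, and put
$u=(2/\beta_N^2)^{1/3}(r-R_{\beta_N})$. For $j\ge N-m$ we have
$\beta_j/\beta_N\to1$ and $R_{\beta_j}-R_{\beta_N}=o(\beta_N^{2/3})$. Hence
\eqref{eq:weber} tends to $\varphi_{uu}=u\varphi$, locally uniformly in $u$.

On the last segment $U\to0$, so $|\varphi|$ decreases for large $r$. By
convexity it decreases for all $u\ge0$. Any normalised limit is thus a
multiple of the Airy function ${\rm Ai}$. If $a_1>a_2>\cdots$ are the zeros of
${\rm Ai}$, it follows successively that $u(r_{N-i})\to a_{i+1}$ for
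$0\le i\le m$. Therefore
\[
\sum_{j=N-m}^N\alpha_j\to\tfrac23|a_{m+1}|^{3/2}.
\]
It is classical that $\frac23|a_{m+1}|^{3/2}-m\pi\to3\pi/4$ as $m\to\infty$
\cite{Olver1974}. By \eqref{eq:defect},
\[
\sum_{j<N-m}\frac jN(\pi-\alpha_j)\le\frac{C\log N}{N}+\frac Cm .
\]
Letting $N\to\infty$ and then $m\to\infty$, we obtain
\begin{align}
\sum_{j=1}^N\beta_j\alpha_j
&=\frac{\pi}{2}\mu N(N-1)+\mu N\Big[\frac{3\pi}{4}+o(1)\Big]\nonumber\\
&=\frac\pi2\Big[\mu N^2+\frac{\mu N}{2}+o(\mu N)\Big].
\label{eq:sum}
\end{align}

\emph{The area.} Let $j(r)$ be the index of the segment containing $r$, and
let $\beta(r)=j(r)\mu$. The sum \eqref{eq:sum} also equals
\begin{equation}
\frac\pi2+\int_{-1}^1\frac{\beta(r)\,\d r}{\Omega_{\beta(r)}+\Omega_0}
+O(\beta_N^{3/2}).
\label{eq:area}
\end{equation}
The integral is $O(\beta_N)$, so $\mu N^2\to1$. Stopping the sum at a fixed
$r\in(-1,1)$ and using \eqref{eq:defect} gives
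$\pi\mu j(r)^2/2=\int_{-1}^r\Omega_0+O(\beta_N)$. With $r=-\cos\vartheta$ this
says that
\[
[j(r)/N]^2\to F(\vartheta)\equiv(\vartheta-\sin\vartheta\cos\vartheta)/\pi .
\]
By dominated convergence, the integral in \eqref{eq:area} is
$\frac12\mu N[\int_0^\pi\sqrt F\,\d\vartheta+o(1)]$. Comparison with
\eqref{eq:sum} gives the expansion. Finally $\gamma>0$, because $\sqrt F>F$ on
$(0,\pi)$ and $F$ has mean $1/2$.

\section{Departure from the high state}\label{app:departure}

We prove Lemma~\ref{lem:depart}. Put $\rho=\sqrt\ep$, $H'=\rho q$,
$P=\delta p$ and $Y_1=Y+\sigma Y'$. Then \eqref{eq:U}--\eqref{eq:H} become
\begin{gather*}
\sigma Y'=Y_1-Y,\qquad \sigma Y_1'=H-Y_1,\\
A'=A^2-2YA+1-D^2\rho^4p^2,\qquad p'=1+2Xp,\\
H'=\rho q,\qquad q'=\rho b^2(1+\rho^2H-2X_*p).
\end{gather*}

\emph{Slow drift.} We use Fenichel's theorem \cite{Fenichel1979} in the
following form. A compact, normally attracting critical manifold of a smooth
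slow--fast system persists as a locally invariant, normally attracting
manifold. This manifold contains all nearby equilibria, and is smooth, to any
finite order, in the ratio of time scales and in any other parameters.

We apply the theorem first with $\sigma$ as an independent small parameter,
which gives $Y,Y_1=H+O(\sigma)$. We then set $\sigma=T\rho^2$ and apply it
with $\rho$ small. On compact subsets of $H>1$ this gives
\[
X=-\sqrt{H^2-1}+O(\rho),\qquad p=\frac{1}{2\sqrt{H^2-1}}+O(\rho).
\]
In the time $\rho s$, the flow on the resulting surface is a smooth
perturbation of
\[
\dot H=q,\qquad \dot q=b^2\big(1-X_*/\sqrt{H^2-1}\big).
\]
This system has a saddle at $(Y_*,0)$, so the high state has a one dimensional
unstable manifold. One branch leaves with $q>0$. On the other $q<0$ and, in
the limit system, $q$ decreases as $H$ falls towards $1$.

Fix $h_1\in(1,Y_*)$, and $q_0>0$ such that $q\le-4q_0$ for $H\le h_1$ on this
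limiting branch. Then fix $0<h<\min(1/2,h_1-1)$ with $8b^2h\le q_0^2$. For
small $\ep$, the true branch has $-C\rho\le H'<0$, $A<1$ and $P=O(\ep)$ up to
the time $s_h$ at which $H=1+h$. It also has $H'\le-3q_0\rho$ while
$1+h\le H\le h_1$.

Since $H''\le2\ep b^2$, the quantity $H'^2$ can fall by at most $8\ep b^2h$
while $H$ goes from $1+h$ to $1-h$. Hence $H'\le-2q_0\rho$ whenever
$1-h\le H\le h_1$. On the same range, apart from its first unit of time, we
have $Y'\le-q_0\rho$.

\emph{Synchrony at the edge of the window.} Let $s_*>s_h$ be the first time at
which $A=2$, $P=1/2$ or $H=1-h$. Put $A_0=1/(4Y_*)$. Up to $s_*$ we have
$A>A_0$, because this holds during the slow drift, and
$A'\ge1-2Y_+A_0-P^2>0$ when $A=A_0$. Consider
\[
E=|U|^2-2YA+1=A'+2P^2 .
\]
A direct calculation gives $E'=2XE+2\delta P-2Y'A$. Let $L=q_0A_0\rho/\delta$,
which is of order $1/\rho$. Where $Y'\le-q_0\rho$,
\[
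(E-LP)'\ge2X(E-LP)+q_0A_0\rho .
\]
The orbit spends a time of at least $1/(C\rho)$ in $1+h\le H\le h_1$. There
$X\le-1/C$ and $E-LP$ is bounded, so $E-LP$ becomes positive within a time
$O(\log(1/\rho))$. It then stays positive up to $s_*$. As $2P^2\le P$, we
conclude that
\begin{equation}
A'\ge(L-1)P>0\qquad\text{on }[s_h,s_*].
\label{eq:sync}
\end{equation}
On this interval $A$ and $A'$ are bounded. Hence $P\le C\rho$ and
$\int P\le C\rho$, and \eqref{eq:H} gives $H'\ge-C\rho$.

It remains to locate $s_*$. Suppose that $Y(s_*)=1-d$ with $d\ge\sqrt\rho$.
Then $Y$ has spent a time of at least $d/(C\rho)$ in $[1-d,1-d/2]$, where
\[
A'=X^2+1-Y^2-P^2\ge d/4 .
\]
Since $A$ increases by at most $2$, we have $d^2\le C\rho$. So in all cases
$Y(s_*)\ge1-C\sqrt\rho$, and $H=Y+O(\sigma\rho)$.

Thus neither $P=1/2$ nor $H=1-h$ is reached, and $A(s_*)=2$. The crossing is
transversal by \eqref{eq:sync}, which gives continuity in $\nu$. When $A$
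passes through $1$ we have $0<A'=2-2Y-P^2$, so $Y(s_*)<1$. Hence
$H(s_*)=1+o(1)$, as required.

\section{Transversality of turning}\label{app:transverse}

We show that $H'$ and $H''$ do not vanish together on the closure of $J$. Let
\[
m(s)=\sup_{s'\le s}\e^{s'-s}|H'(s')| .
\]
Then $\e^sm$ is nondecreasing and $|Y'|\le2m$. Both $m(\ell)$ and $|H'(\ell)|$
lie between $1/C$ and $C$. On $J$ we have $|X|\ge\ell/C$ and $|U|\le4|X|$.

Suppose that a function $y$ satisfies $|y|'\le-2|X|(|y|-Bm)$ on $J$, for a
constant $B$. Then $\e^s|y|$ decreases wherever $|y|\ge2Bm$, and so
\begin{equation}
|y|/m\le\max\{2B,\,|y(\ell)|/m(\ell)\}.
\label{eq:compare}
\end{equation}

Differentiating \eqref{eq:U} gives $U''=2(X+iP)U'-2Y'U$. Thus
\eqref{eq:compare} applies to $y=U'$ with $B=8$. Since
$|U'(\ell)|\le C\ell^2$, we get $|X'|\le C\ell^2m$.

Next, $P''=2XP'+2PX'$ and $P\le C\delta/\ell$. Thus \eqref{eq:compare} applies
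to $y=P'$ with $B=C\delta$. Since $|P'(\ell)|\le C\delta$, we get
$|P'|\le C\delta m$. By \eqref{eq:H}, $|H'''|\le C\ep m$.

The function $\mathcal{E}=(H'^2+H''^2/\ep)^{1/2}$ therefore satisfies
$|\mathcal{E}'|\le C\sqrt\ep\,(\mathcal{E}+m)$. Choose $C_1\ge1$, independent
of $\ep$, with $m(\ell)\le C_1\mathcal{E}(\ell)$. As long as
$m\le2C_1\mathcal{E}$, the function $\e^s\mathcal{E}$ increases for small
$\ep$. Since $|H'|\le\mathcal{E}$, this implies $m\le C_1\mathcal{E}$. By
continuation, $\mathcal{E}\ge m/C_1>0$ on the closure of $J$.

\end{document}
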